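\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\tip}{\mathbf{T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\Ts}{\mathcal{T}_s}

\begin{document}

\title{Black-box reasoning about exceptions:\\ from polynomially many calls to a single base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From polynomially many calls to a single base}
\institute{}
\maketitle

\begin{abstract}
The skeptical closure of Giordano and Gliozzi needs few calls to a reasoner because it builds a single base for each concept. We prove a converse. We consider closures that select the typical instances of a concept by looking at finitely many features, and error-free black-box procedures whose calls ask for instances with given features. A base is a classical concept, not necessarily a set of defaults. For closures that can be evaluated in polynomial time on explicitly listed cases, three conditions are equivalent: queries can be decided by calls asking for polynomially many instances in total; polynomially bounded forms of Rational Monotonicity and Or hold; a single base, answering all queries about a concept, can be built in expected polynomial time with the help of the reasoner. For deterministic procedures whose calls ask for one instance each, we show that if $q$ calls decide every query, then $O(q^5)$ calls build a base, whatever the size of the ontology. The exponent cannot be lowered below $2$.
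\end{abstract}

\section{Introduction}

An ontology that tolerates exceptions needs a nonmonotonic notion of consequence, and such a notion is much easier to deploy if it can be computed by calling an existing classical reasoner. The rational closure \cite{LM92}, brought to description logics in \cite{CS10,GGOP15}, can be computed in this way. However, it lets an exceptional class inherit none of the defeasible properties of its superclass \cite{Pearl90}. The remedies include the lexicographic closure \cite{Lehmann95}, the multipreference closure (MP-closure) \cite{GG18,GG21} and the logic $\mathcal{DL}^N$ \cite{BFPS15}.

The first two may involve exponentially many \emph{bases}, that is, preferred consistent sets of defaults. This led Giordano and Gliozzi \cite{GG18} to the \emph{skeptical closure}. For a concept $B$ it builds one base with linearly many calls, and each query ``are the typical $B$s also $D$s?'' then costs one more call.

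This recipe is sufficient for having few calls, but it does not tell us which closures can be had at that price. Counting bases does not settle the matter: in propositional logic the lexicographic closure is in $\mathrm{P}^{\mathrm{NP}}$, whereas preference by set inclusion is $\Pi_2^p$-complete \cite{CLS98,EL00}. Nor is it clear that a procedure has to describe the typical $B$s at all, since it knows $D$ and can choose its calls accordingly.

In this paper we answer the question for error-free black-box procedures. A closure is any rule that selects the typical combinations among those combinations of $n$ features that are consistent with $B$. It need not be preferential, and the skeptical closure is not. A call asks whether there are instances of $B$ or of $B\sqcap\neg D$ whose features satisfy a given condition. A base is a classical concept $S_B$ such that, for all $D$, the typical $B$s are $D$s exactly when $B\sqcap S_B\sqsubseteq D$ holds classically. We prove two theorems.

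\begin{itemize}
\item Suppose that the closure can be evaluated in polynomial time on a list of feature combinations. Then calls asking for polynomially many instances in total suffice if and only if the closure satisfies polynomially bounded forms of Rational Monotonicity and Or. In that case one fixed randomized algorithm, given the bound, builds a single base in expected polynomial time, counting each answer of the reasoner as one step (Theorem~\ref{th:main}).
\item Suppose that a deterministic procedure decides the closure with $q$ calls, each asking for one instance, as those of the skeptical closure do. Then $O(q^5)$ such calls build a base that is a Boolean combination of the features (Theorem~\ref{th:ordinary}). This bound counts calls only and does not depend on the ontology. A nearly quadratic overhead is sometimes unavoidable.
\end{itemize}

Within this model, therefore, nothing is lost by insisting on a single base, as long as a base may be a concept rather than a set of defaults.

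The paper proceeds as follows. Section~\ref{sec:closures} recalls the rational closure and its refinements, and Section~\ref{sec:calls} defines calls and bases. Section~\ref{sec:postulates} introduces the bounded postulates. Sections~\ref{sec:correspondence} and~\ref{sec:ordinary} prove the two theorems, and Section~\ref{sec:conclusions} discusses related work.

\section{The rational closure for $\alc$ and its refinements}\label{sec:closures}

A TBox contains strict inclusions $C\sqsubseteq D$ and defeasible inclusions $\tip(C)\sqsubseteq D$, where $C,D$ are $\alc$ concepts and $\tip(C)$ denotes the typical instances of $C$. The rational closure construction \cite{GGOP15} gives each defeasible inclusion a rank, higher ranks being more specific. Let $\Ts$ consist of the strict inclusions and of $C\sqsubseteq\bot$ for each $\tip(C)\sqsubseteq D$ of infinite rank. We assume that $\Ts$ is consistent, and satisfiability always refers to $\Ts$. Once the ranks are known, the closures in \cite{GG18} use a defeasible inclusion only through its \emph{materialization} $\neg C\sqcup D$; see \cite[Sect.~6]{GG18} and \cite[Sect.~2.2]{CSM19}.

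More generally, fix concepts $C_1,\dots,C_n$ ($n\geq1$), called \emph{features}. The \emph{profile} of a domain element is the vector in $\{0,1\}^n$ recording which features it has. For a set $P$ of profiles, let $\tilde P$ be a Boolean combination of features that holds exactly at the elements with profile in $P$. For a concept $B$, let $X_B$ be the set of profiles of instances of $B$ in models of $\Ts$. Fix a set $W$ with $X_\top\subseteq W\subseteq\{0,1\}^n$.

\begin{definition}[Closure]\label{def:closure}
A \emph{closure} on $W$ is a map $\mu$ assigning to each $X\subseteq W$ a set $\mu(X)\subseteq X$. It \emph{accepts} a pair $(X,Y)$, with $Y\subseteq X\subseteq W$, if $Y\cap\mu(X)=\emptyset$. A query $\tip(B)\sqsubseteq D$ \emph{follows from} $\mu$ if $(X_B,X_{B\sqcap\neg D})$ is accepted.
\end{definition}

The definition assumes little. Take $W=X_\top$ and any consequence relation that depends only on the pair $(X_B,X_{B\sqcap\neg D})$ and satisfies Reflexivity, Right Weakening and And \cite{KLM90}. For fixed $X$, consider the sets $Y\subseteq X$ such that $\tip(\tilde X)\sqsubseteq\neg\tilde Y$ is a consequence. They include $\emptyset$ and are closed under subsets and unions, so they are the subsets of a largest one. Taking its complement in $X$ as $\mu(X)$ represents the relation as a closure.

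\begin{example}\label{ex:four}
Let the features be the materializations of the defeasible inclusions of finite rank, and identify a profile with the set of inclusions it satisfies. Let $D_0,\dots,D_r$ be the sets of inclusions of each rank, and let $X\neq\emptyset$.
\begin{itemize}
\item The \emph{rational closure} selects the $x\in X$ that include $\bigcup_{i\geq k}D_i$, for the least $k$ for which there is one.
\item The \emph{lexicographic closure} selects the $x\in X$ for which $(|x\cap D_r|,\dots,|x\cap D_0|)$ is lexicographically greatest.
\item The \emph{MP-closure} selects the $y\in X$ to which no $x\in X$ is preferred. Here $x$ is preferred to $y$ if $y\cap D_h\subsetneq x\cap D_h$ at the highest rank $h$ where they differ.
\item The \emph{skeptical closure} starts from $S=\emptyset$ and considers $i=r,\dots,0$ in turn. Let $S_i$ contain the $\delta\in D_i$ such that some $x\in X$ includes $S\cup\{\delta\}$. If some $x\in X$ includes $S\cup S_i$, then $S_i$ is added to $S$; otherwise the construction stops. The selected profiles are those that include the final $S$.
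\end{itemize}
\end{example}

\begin{example}\label{ex:student}
The following inclusions, taken from \cite{GG18}, all have rank $0$:
\begin{quote}
1. $\tip(\mathit{Student})\sqsubseteq\mathit{Young}$\\
2. $\tip(\mathit{Student})\sqsubseteq\neg\mathit{PayTaxes}$\\
3. $\tip(\mathit{Employee})\sqsubseteq\mathit{PayTaxes}$
\end{quote}
For $B=\mathit{Student}\sqcap\mathit{Employee}$ we have $X_B=\{\{2\},\{3\},\{1,2\},\{1,3\}\}$. The rational and the skeptical closure select all four profiles. The other two closures select $\{1,2\}$ and $\{1,3\}$. These are two bases in Lehmann's sense, but the single concept $\mathit{Young}$ picks them out among the $B$s.
\end{example}

\section{Calls and bases}\label{sec:calls}

A black-box procedure knows $\mu$, and hence any preprocessed information such as the ranks. It learns about the query only by asking the reasoner.

\begin{definition}[Calls]\label{def:call}
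A \emph{call of width} $t\geq1$ specifies a relation $R\subseteq W^t$ and marks each of its $t$ positions with $X$ or $Y$. On the pair $(X,Y)$, the answer is \emph{yes} if some tuple of $R$ has each entry in the set marking its position. A call of width $1$ is \emph{ordinary}.

A procedure \emph{decides} $\mu$ if, for all $Y\subseteq X\subseteq W$, it determines through calls whether $(X,Y)$ is accepted. The \emph{cost} of a run is the sum of the widths of its calls. Unless called deterministic, procedures may toss coins, but they halt with probability $1$ and never give a wrong output.
\end{definition}

An ordinary call tests the satisfiability of $B\sqcap\tilde P$ or of $B\sqcap\neg D\sqcap\tilde P$. The skeptical closure is decided by at most $2n+1$ such calls. A wider call is also one satisfiability test, namely for the concept
\begin{equation}\label{eq:call}
\hat R\;\sqcap\;\bigsqcap_{i\leq t}\Big(\exists r_i.B_i\sqcap\bigsqcap_{j\leq n}\big((A_{ij}\sqcap\forall r_i.C_j)\sqcup(\neg A_{ij}\sqcap\forall r_i.\neg C_j)\big)\Big).
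\end{equation}
Here $B_i$ is $B$ or $B\sqcap\neg D$ according to the mark, the symbols $r_i$ and $A_{ij}$ are fresh, and $\hat R$ says that the $A_{ij}$ spell a tuple of $R$. An instance of (\ref{eq:call}) has successors whose profiles form the required tuple. Conversely, instances with such profiles can be gathered in a disjoint union of models and attached to any element by the fresh roles. In propositional logic, $t$ renamed copies of the formulas serve the same purpose.

When running time is measured, relations are given by Boolean circuits and each answer of the reasoner takes one step. With a fresh concept name for each gate, (\ref{eq:call}) then has polynomial size.

\begin{definition}[Base]
A \emph{base} for $X$ is a relation $S\subseteq W^{1+s}$, $s\geq0$, such that for every $y\in X$,
\[
y\in\mu(X)\iff (y,g_1,\dots,g_s)\in S\text{ for some }g_1,\dots,g_s\in X.
\]
The base is \emph{plain} if $s=0$, that is, if $\mu(X)=X\cap S$.
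\end{definition}

Given a base, one call decides any pair $(X,Y)$. A base for $X_B$ translates into a concept $S_B$ as in (\ref{eq:call}), with the features of the current element supplying $y$ and with $s$ successors in $B$ supplying the $g_i$. For every $D$ without the fresh symbols,
\[
\tip(B)\sqsubseteq D\text{ follows from }\mu\iff\Ts\models B\sqcap S_B\sqsubseteq D.
\]
The base of the skeptical closure is plain, with $S_B$ a conjunction of materializations.

\begin{example}
Wide calls make bases with $s>0$ necessary. Let $W=\{0,1\}^n$, let $\bar y$ be $y$ with its last bit flipped, and put $\mu(X)=\{y\in X\mid\bar y\in X\}$. One call of width $2$ decides $\mu$, and $\{(y,\bar y)\mid y\in W\}$ is a base for every $X$. Now let $X$ range over the sets containing all profiles that end in $0$. These $2^{2^{n-1}}$ sets need pairwise different plain bases, so some of them have no plain base with a circuit of polynomial size.
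\end{example}

\section{Bounded forms of the KLM postulates}\label{sec:postulates}

The postulates Or, Cautious Monotonicity and Rational Monotonicity \cite{KLM90,LM92} have well-known counterparts for choice functions; see \cite{Lehmann01}. For all $X'\subseteq X$:
\begin{description}
\item[(Or)] $X'\cap\mu(X)\subseteq\mu(X')$;
\item[(CM)] if $\mu(X)\subseteq X'$, then $\mu(X')\subseteq\mu(X)$;
\item[(RM)] if $X'\cap\mu(X)\neq\emptyset$, then $\mu(X')\subseteq\mu(X)$.
\end{description}
Rational Monotonicity says that strengthening $B$ loses no conclusion as long as one typical case of $B$ remains possible. We weaken it by allowing $d$ cases, chosen suitably and not necessarily typical, and we weaken Or in the same way.

\begin{definition}[Bounded postulates]
For an integer $d\geq0$, consider the following conditions, each required of all $X\subseteq W$.
\begin{description}
\item[(RM$_d$)] There is $E\subseteq X$ with $|E|\leq d$ such that $\mu(X')\subseteq\mu(X)$ whenever $E\subseteq X'\subseteq X$.
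\item[(Or$_d$)] For each $y\in\mu(X)$ there is $E\subseteq X$ with $|E|\leq d$ such that $y\in\mu(X')$ whenever $E\cup\{y\}\subseteq X'\subseteq X$.
\item[(Ex$_d$)] There is a set of \emph{exemplars} $E\subseteq X$ with $|E|\leq d$ such that $\mu(X')=X'\cap\mu(X)$ whenever $E\subseteq X'\subseteq X$.
\end{description}
\end{definition}

Observe that (Or$_0$) is (Or), and that (RM) with (CM) gives (RM$_1$). Condition (Ex$_d$) implies (RM$_d$) and (Or$_d$), and it follows from (RM$_d$) and (Or).

The rational and the lexicographic closure satisfy (Ex$_1$). The skeptical closure violates (Or): in Example~\ref{ex:student} it selects $\{2\}$ from $X_B$, but not from $\{\{2\},\{1,2\}\}$. It does satisfy (Ex$_{2n}$), with one exemplar for each successful compatibility test.

The bounded postulates are necessary for low cost.

\begin{proposition}\label{prop:necessary}
If a procedure decides $\mu$ with expected cost at most $d$ on every pair, then $\mu$ satisfies {\rm(RM$_d$)} and {\rm(Or$_d$)}.
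\end{proposition}
\begin{proof}
Given $(X,Y)$, choose a halting run of cost at most $d$. For each call answered \emph{yes}, choose a tuple witnessing the answer. Let $E$ be the set of entries of these tuples, so that $|E|\leq d$.

Let $E\subseteq X'\subseteq X$. On the pair $(X',X'\cap Y)$ the positive answers are unchanged, because their witnesses remain. The negative answers are unchanged, because the sets have only shrunk. The same coin tosses thus produce the same run. Since the procedure never errs, $(X',X'\cap Y)$ is accepted if and only if $(X,Y)$ is.

Taking $Y=X\setminus\mu(X)$ gives (RM$_d$). Taking $Y=\{y\}$ with $y\in\mu(X)$ gives (Or$_d$). \qed
\end{proof}

\begin{example}
Take the inclusions $\tip(\top)\sqsubseteq A_i$ for concept names $A_1,\dots,A_n$. The MP-closure selects the profiles that are maximal under set inclusion. Let $X$ contain $a$ and $a\cup\{n\}$ for each $a\subseteq\{1,\dots,n-1\}$ of size $\lfloor(n-1)/2\rfloor$. Removing $a\cup\{n\}$ from $X$ makes $a$ typical, so the set $E$ in (RM$_d$) must contain every $a\cup\{n\}$. Deciding this MP-closure therefore costs at least $\binom{n-1}{\lfloor(n-1)/2\rfloor}$. On this $X$ the lexicographic closure selects exactly the same profiles, yet it needs only one exemplar.
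\end{example}

For preferential closures, (RM$_k$) amounts to an inference rule: if $\tip(B_0\sqcup\dots\sqcup B_k)\sqsubseteq D$ holds, then it still holds after some disjunct is dropped. For $k=1$ this is Disjunctive Rationality \cite{KLM90,Freund93}. In terms of $\mu$, it reads:
\begin{description}
\item[(DR$_k$)] For all $X_0,\dots,X_k$ there is $i$ such that $\mu(\bigcup_{j\neq i}X_j)\subseteq\mu(\bigcup_jX_j)$.
\end{description}

\begin{proposition}\label{prop:DR}
Let $k\geq1$ and let $\mu$ satisfy {\rm(Or)} and {\rm(CM)}. Then {\rm(RM$_k$)} and {\rm(DR$_k$)} are equivalent.
\end{proposition}
\begin{proof}
A subset of $\bigcup_jX_j$ with at most $k$ elements is covered by $k$ of the $X_j$. Hence (RM$_k$) implies (DR$_k$).

Conversely, assume (DR$_k$), fix $X$ and let $Y=X\setminus\mu(X)$. Choose a minimal $E\subseteq X$ such that $y\notin\mu(E\cup\{y\})$ for all $y\in Y$; the set $X$ itself has this property. By (Or), $\mu(X')\cap Y=\emptyset$ whenever $E\subseteq X'\subseteq X$. It remains to show that $|E|\leq k$.

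Suppose that $e_0,\dots,e_k\in E$ are distinct. By minimality there are $y_i\in Y$ with $y_i\in\mu((E\setminus\{e_i\})\cup\{y_i\})$, and $y_i\neq e_i$ by the choice of $E$. Let $Z=E\cup\{y_0,\dots,y_k\}$. Applying (DR$_k$) to the sets $(Z\setminus\{e_0,\dots,e_k\})\cup\{e_j\}$ gives an $i$ with $\mu(Z\setminus\{e_i\})\subseteq\mu(Z)$. So $\mu(Z\setminus\{e_i\})$ is disjoint from $Y$, and
\[
\mu(Z\setminus\{e_i\})\subseteq(E\setminus\{e_i\})\cup\{y_i\}\subseteq Z\setminus\{e_i\}.
\]
By (CM), $y_i\in\mu(Z\setminus\{e_i\})$, which contradicts $y_i\in Y$. \qed
\end{proof}

\section{Correspondence between the bounded postulates and single bases}\label{sec:correspondence}

The postulates assert that certain small sets $E$ exist. They give no way to recognize such a set, since the condition on $E$ ranges over all $X'$ between $E$ and $X$. The construction below never identifies $E$. It collects profiles until a condition that can be tested by one call guarantees that there are enough.

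A family of closures $\mu_\kappa$, indexed by strings $\kappa$, is \emph{explicit} if $n\leq|\kappa|$, and if $n$ and $\mu_\kappa(F)$ can be computed in polynomial time from $\kappa$ and a list of the elements of $F\subseteq W$. The four closures of Example~\ref{ex:four} are explicit when $\kappa$ gives the ranks. We drop the index $\kappa$ when it is fixed.

Let $d\geq1$, $L=n(2d+1)$ and $m=16d(L+1)$. A \emph{switch} is a tuple
\[
\sigma=(y_\sigma,g_1,\dots,g_d,h_1,\dots,h_d)\in X^{2d+1},
\]
which we also regard as a string of $L$ bits. Put $G_\sigma=\{y_\sigma,g_1,\dots,g_d\}$ and $H_\sigma=G_\sigma\cup\{h_1,\dots,h_d\}$. The switch is \emph{active at} a set $F\subseteq X$ if
\[
y_\sigma\in\mu(F\cup G_\sigma)\quad\text{and}\quad y_\sigma\notin\mu(F\cup H_\sigma).
\]
The construction has a \emph{plain variant}, in which $\sigma$ is called active at $F$ whenever $y_\sigma$ belongs to exactly one of these two sets.

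\begin{definition}[Construction of the base]\label{def:construction}
Let $F_0=\emptyset$. At stage $j=0,1,\dots$, let $\Lambda_j$ be the set of switches that are active at each of $F_0,\dots,F_j$.
\begin{itemize}
\item If $\Lambda_j\neq\emptyset$, draw $\sigma_1,\dots,\sigma_m\in\Lambda_j$ independently as in Lemma~\ref{lem:sample} below, and let $F_{j+1}=F_j\cup H_{\sigma_1}\cup\dots\cup H_{\sigma_m}$.
\item If $\Lambda_j=\emptyset$, stop and return
\[
S=\{(y,g_1,\dots,g_d)\mid y\in\mu(F_i\cup\{y,g_1,\dots,g_d\})\text{ for all }i\leq j\}.
\]
The plain variant returns $S=\{y\mid y\in\mu(F_j\cup\{y\})\}$ instead.
\end{itemize}
\end{definition}

All the sets $F_j$ are included in $X$. For an explicit family, a circuit of size polynomial in $|\kappa|$, $d$ and $j$ decides whether a tuple of $X^{2d+1}$ belongs to $\Lambda_j$, and a similar circuit describes $S$. Both circuits can be built in polynomial time. In particular, testing whether $\Lambda_j$ is empty takes one call of width $2d+1$. To draw switches we use the isolation technique of Valiant and Vazirani \cite{VV86}.

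\begin{lemma}\label{lem:sample}
If $M=|\Lambda_j|>0$, then $L+1$ calls suffice to draw a switch from a distribution $\pi$ on $\Lambda_j$ such that $\pi(\sigma)\geq1/(8(L+1)M)$ for every $\sigma\in\Lambda_j$.
\end{lemma}
\begin{proof}
Choose $k\in\{1,\dots,L+1\}$ uniformly, and then a uniformly random affine map $f:\{0,1\}^L\to\{0,1\}^k$ over the field with two elements. Ask whether $f$ has a zero in $\Lambda_j$. With $L$ further calls find, bit by bit, the lexicographically first such zero, or the first element of $\Lambda_j$ if there is none.

One of the possible values of $k$ satisfies $2M\leq2^k<4M$. For that value, pairwise independence shows that a given $\sigma$ is the only zero of $f$ in $\Lambda_j$ with probability at least $2^{-k}(1-(M-1)2^{-k})\geq1/(8M)$. \qed
\end{proof}

In the next two propositions we assume (RM$_d$) and (Or$_d$) for the first variant, and (Ex$_d$) for the plain variant.

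\begin{proposition}\label{prop:correct}
When the construction stops, $S$ is a base for $X$.
\end{proposition}
\begin{proof}
Let $\Lambda_j=\emptyset$ and $y\in X$. Sets with fewer than $d$ elements are padded with copies of $y$ when they are listed as tuples.

Consider the first variant. If $y\in\mu(X)$, let $g_1,\dots,g_d$ list the set given by (Or$_d$). Then $(y,g_1,\dots,g_d)\in S$. Conversely, suppose that $(y,g_1,\dots,g_d)\in S$ with $g_1,\dots,g_d\in X$, but $y\notin\mu(X)$. Extend this tuple to a switch $\sigma$ by letting $h_1,\dots,h_d$ list the set that (RM$_d$) gives for $X$. For every $i\leq j$ we have $y\in\mu(F_i\cup G_\sigma)$ and $\mu(F_i\cup H_\sigma)\subseteq\mu(X)$. Hence $\sigma\in\Lambda_j$, a contradiction.

For the plain variant, form a switch $\sigma$ from $y$, from exemplars $g_1,\dots,g_d$ of $F_j\cup\{y\}$ and from exemplars $h_1,\dots,h_d$ of $X$. By (Ex$_d$), for every $i\leq j$,
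\begin{align*}
y\in\mu(F_i\cup G_\sigma)&\iff y\in\mu(F_j\cup\{y\}),\\
y\in\mu(F_i\cup H_\sigma)&\iff y\in\mu(X).
\end{align*}
As $\sigma\notin\Lambda_j$, the two right-hand sides are equivalent. \qed
\end{proof}

The running time is bounded by a symmetry argument in the style of \cite{Clarkson95,GW01}.

\begin{proposition}\label{prop:time}
The construction continues past stage $j$ with probability at most $2^{L-j}$.
\end{proposition}
\begin{proof}
Fix a history $F_0,\dots,F_j$ with $\Lambda_j\neq\emptyset$. Draw $m+1$ switches $\sigma_0,\dots,\sigma_m$ independently from $\pi$, and put
\[
Z=F_j\cup\bigcup_{l}H_{\sigma_l},\qquad Z_i=F_j\cup\bigcup_{l\neq i}H_{\sigma_l}.
\]
We claim that $\sigma_i$ is active at $Z_i$ for at most $d$ indices $i$. Let $E$ be the set given for $Z$ by (RM$_d$), or by (Ex$_d$) in the plain variant. For each element of $E\setminus F_j$, mark one index $l$ such that $H_{\sigma_l}$ contains it. At most $d$ indices are marked. If $i$ is unmarked, then
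\[
E\subseteq Z_i\cup G_{\sigma_i}\subseteq Z=Z_i\cup H_{\sigma_i}.
\]
So $y_{\sigma_i}\in\mu(Z_i\cup G_{\sigma_i})$ implies $y_{\sigma_i}\in\mu(Z_i\cup H_{\sigma_i})$, and in the plain variant the converse holds too. Thus $\sigma_i$ is not active at $Z_i$, which proves the claim.

By symmetry, $\sigma_0$ is active at $Z_0$ with probability at most $d/(m+1)$. Now $Z_0$ is distributed as $F_{j+1}$ and is independent of $\sigma_0$, so this probability is the expected value of $\pi(\Lambda_{j+1})$. By Lemma~\ref{lem:sample},
\[
\mathbb{E}\,|\Lambda_{j+1}|\leq8(L+1)\,|\Lambda_j|\cdot\frac{d}{m+1}\leq\frac{|\Lambda_j|}{2}.
\]
Let the sets $\Lambda_j$ remain empty once the construction has stopped. Averaging over histories and using $|\Lambda_0|\leq2^L$ gives $\mathbb{E}\,|\Lambda_j|\leq2^{L-j}$. Markov's inequality concludes the proof. \qed
\end{proof}

These propositions yield our first theorem.

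\begin{theorem}\label{th:main}
For an explicit family of closures $\mu_\kappa$, the following are equivalent.
\begin{enumerate}
\item There is a polynomial $p$ such that each $\mu_\kappa$ is decided by some procedure of expected cost at most $p(|\kappa|)$, with no bound on its running time.
\item There is a polynomial $p$ such that each $\mu_\kappa$ satisfies {\rm(RM$_d$)} and {\rm(Or$_d$)} with $d=p(|\kappa|)$.
\item An algorithm, given $\kappa$, builds a base for any $X$ in expected polynomial time, using calls about $X$ only.
\item An algorithm, given $\kappa$, decides $\mu_\kappa$ through calls in expected polynomial time.
\end{enumerate}
If {\rm(Ex$_d$)} holds with $d$ polynomial in $|\kappa|$, then all four conditions hold and the base in {\rm(3)} can be taken plain.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:necessary} shows that (1) implies (2). Assume (2), with $d\geq1$, and run the construction. Its output is a base by Proposition~\ref{prop:correct}. Stage $j$ takes time polynomial in $|\kappa|$ and $j$, so the expected time is polynomial by Proposition~\ref{prop:time}. This gives (3), and under (Ex$_d$) the plain variant gives a plain base. One more call turns (3) into (4). Finally, (4) implies (1) because the cost of a run is at most its running time. \qed
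\end{proof}

\begin{corollary}
Suppose that the closures of an explicit family satisfy {\rm(Or)} and {\rm(CM)}. Then they can be decided at polynomial expected cost if and only if they satisfy {\rm(DR$_k$)} with $k\geq1$ polynomial in $|\kappa|$. In that case plain bases can be built in expected polynomial time.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:main} with Proposition~\ref{prop:DR}, recalling that (Or) and (RM$_k$) imply (Ex$_k$). \qed
\end{proof}

The plain base has a simple reading. For each concept $B$ there is a short list $F$ of profiles of instances of $B$, and an instance of $B$ is typical exactly when it is typical in comparison with that list.

\section{A plain base from ordinary calls}\label{sec:ordinary}

The construction above uses coins and wide calls, its cost depends on $n$, and its base need not be plain. We now show that all of this can be avoided when the closure is decided deterministically by ordinary calls. No postulate is assumed. We count calls only, and do not bound the time spent between them or the size of the concepts.

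Fix a decision tree of depth at most $q\geq1$ that decides $\mu$. Each inner node asks whether $X$ meets a set $P$, or whether $Y$ does. For a leaf $\ell$, consider the path leading to it, and let:
\begin{itemize}
\item $N_\ell$ be the union of the sets $P$ in the calls about $X$ answered \emph{no};
\item $\mathcal{P}_\ell$ be the family of the sets $P\setminus N_\ell$, for the calls about $X$ answered \emph{yes};
\item $R_\ell$ be the set of $y\in W$ such that $Y=\{y\}$ gives the recorded answers to the calls about $Y$.
\end{itemize}
For $y\in X$, the pair $(X,\{y\})$ reaches $\ell$ exactly when $y\in R_\ell$, $X\cap N_\ell=\emptyset$, and $X$ meets every member of $\mathcal{P}_\ell$.

\begin{definition}
A \emph{conflict} is a pair $c=(a,r)$ of an accepting leaf and a rejecting leaf. We put $N_c=N_a\cup N_r$. The \emph{demands} of $c$ are the members of $\mathcal{P}_a\cup\mathcal{P}_r$ and the set $(R_a\cap R_r)\setminus N_c$.
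\end{definition}

There are at most $4^q$ conflicts, each with at most $w=2q+1$ demands. In a sequence of conflicts $c_1,\dots,c_k$, with repetitions allowed, call the index $i$ \emph{free} if no demand of $c_i$ is included in $\bigcup_{j\neq i}N_{c_j}$.

\begin{lemma}\label{lem:free}
A sequence of conflicts has at most $q$ free indices.
\end{lemma}
\begin{proof}
Deleting the other entries leaves the free indices free, so assume that all of $1,\dots,k$ are free. Write $c_i=(a_i,r_i)$. From each demand of $c_i$ choose an element outside $\bigcup_{j\neq i}N_{c_j}$. Let $G_i^a$ and $G_i^r$ be the sets of elements chosen for $\mathcal{P}_{a_i}$ and $\mathcal{P}_{r_i}$, and let $y_i$ be the element chosen for the last demand. For $J\subseteq\{1,\dots,k\}$ put
\[
X_J=\{y_1,\dots,y_k\}\cup\bigcup_{i\in J}G_i^r\cup\bigcup_{i\notin J}G_i^a,\qquad Y_J=\{y_i\mid i\notin J\}.
\]
Let $i\in J$. The set $N_{r_i}$ contains neither $y_i$, nor an element of $G_i^r$, nor an element chosen for another index. So $(X_J,\{y_i\})$ reaches $r_i$. Likewise, it reaches $a_i$ when $i\notin J$. Therefore $y_i\in\mu(X_J)$ if and only if $i\in J$, and every pair $(X_J,Y_J)$ is accepted.

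Suppose that two of these pairs, for $J\neq J'$, reach the same leaf, and say that $i\in J\setminus J'$. Each call concerns only one component of the pair, so $(X_J,Y_{J'})$ reaches this accepting leaf as well. But $y_i\in Y_{J'}\cap\mu(X_J)$, a contradiction. The tree thus has at least $2^k$ leaves, and $k\leq q$. \qed
\end{proof}

Let $\theta=1/(4w^2)$. Given a nonempty set $\Gamma$ of conflicts, call a set of profiles \emph{heavy} if it is nonempty and is included in $N_c$ for at least $\theta|\Gamma|$ conflicts $c\in\Gamma$.

\begin{lemma}\label{lem:heavy}
For every $U\subseteq W$ and every nonempty set $\Gamma$ of conflicts, there is a list of at most $2^{O(q^2)}$ heavy subsets of $U$ with the following property. If $V$ is what remains of $U$ after they are removed, then at least half of the conflicts in $\Gamma$ have a demand disjoint from $V$.
\end{lemma}
\begin{proof}
Let $\mathcal{Q}$ be the family of the sets $P\setminus(N_{c_1}\cup\dots\cup N_{c_j})$, where $P$ is a demand of some conflict, $c_1,\dots,c_j$ are conflicts, and $0\leq j\leq2q$. Then
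\[
|\mathcal{Q}|\leq w\,4^q(4^q+1)^{2q}=2^{O(q^2)}.
\]
Start from $V=U$. As long as $Q\cap V$ is heavy for some $Q\in\mathcal{Q}$, put $Q\cap V$ on the list and remove it from $V$. Each $Q$ is used at most once, which bounds the length of the list. At the end, no set $Q\cap V$ with $Q\in\mathcal{Q}$ is heavy.

Let $\Gamma'$ contain the conflicts in $\Gamma$ all of whose demands meet $V$, and suppose that $|\Gamma'|>|\Gamma|/2$. Draw $w+1$ conflicts $c_0,\dots,c_w$ independently and uniformly from $\Gamma'$. Fix an index $i$, the value of $c_i$, and a demand $P$ of $c_i$. Starting from the nonempty set $P\cap V$, subtract the $w$ sets $N_{c_j}$ with $j\neq i$, one at a time.

Before each step, the current set has the form $Q\cap V$ with $Q\in\mathcal{Q}$, and it is independent of the next conflict. It is not heavy. So, if it is nonempty, the step empties it with probability at most $\theta|\Gamma|/|\Gamma'|\leq2\theta$.

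Summing over the $w$ steps and the at most $w$ demands, $i$ fails to be free with probability at most $2\theta w^2=1/2$. The expected number of free indices is then at least $(w+1)/2=q+1$, contradicting Lemma~\ref{lem:free}. \qed
\end{proof}

\begin{theorem}\label{th:ordinary}
Suppose that a deterministic procedure decides a closure $\mu$ with at most $q\geq1$ ordinary calls. Then a deterministic procedure builds a plain base for any $X$ with $O(q^5)$ ordinary calls, all about $X$. The constant does not depend on $\mu$ or $W$. Moreover, $\mu$ satisfies {\rm(Ex$_d$)} with $d=6q(2q+1)^2$.
\end{theorem}
\begin{proof}
The procedure maintains a set $U\supseteq X$, initially $W$, and a set $\Gamma$ of conflicts, initially all of them. While $\Gamma\neq\emptyset$, it performs the following round. It takes the list and the set $V$ of Lemma~\ref{lem:heavy}, and asks whether $X$ meets the union of the list.
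\begin{itemize}
\item If not, it replaces $U$ by $V$ and deletes from $\Gamma$ the conflicts with a demand disjoint from $V$.
\item If so, it finds a listed set $H$ that meets $X$ by binary search, using $O(q^2)$ calls. It records $H$ and deletes from $\Gamma$ the conflicts $c$ with $H\subseteq N_c$.
\end{itemize}
In both cases at least a fraction $\theta$ of $\Gamma$ is deleted. Since $4^q(1-\theta)^{6qw^2}\leq4^qe^{-3q/2}<1$, there are at most $6qw^2$ rounds, and hence $O(q^5)$ calls.

Let $U$ have its final value. We claim that
\begin{equation}\label{eq:flat}
\mu(X')=X'\cap\mu(U)\quad\text{for every $X'\subseteq U$ that meets all recorded sets.}
\end{equation}
Otherwise some $y\in X'$ belongs to exactly one of $\mu(X')$ and $\mu(U)$. The pairs $(X',\{y\})$ and $(U,\{y\})$ then reach an accepting and a rejecting leaf, in some order. Let $c$ be the conflict formed by these leaves.

As $X'\subseteq U$, we have $X'\cap N_c=\emptyset$. So $N_c$ includes no recorded set, and $c$ was not deleted in a round of the second kind. Every demand of $c$ meets $U$: those in $\mathcal{P}_a\cup\mathcal{P}_r$ because the two leaves are reached, and the last one because it contains $y$. Since $U$ only shrinks, $c$ was not deleted in a round of the first kind either. This contradicts $\Gamma=\emptyset$ and proves (\ref{eq:flat}).

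Taking $X'=X$ in (\ref{eq:flat}) shows that $\mu(U)$ is a plain base for $X$, and the procedure returns it. Finally, choose one element of $X$ from each recorded set. By (\ref{eq:flat}), these at most $6qw^2$ elements are exemplars of $X$. \qed
\end{proof}

The last assertion of the theorem lets us apply Theorem~\ref{th:main}, which also bounds the running time and the size of the base.

\begin{corollary}
If the closures of an explicit family are decided deterministically with polynomially many ordinary calls, then plain bases, given as circuits, can be built in expected polynomial time using calls of polynomial width.
\end{corollary}

Building a base can be more expensive than deciding a query. To show this we use Yannakakis' clique versus independent set problem \cite{Yannakakis91}. One player holds a clique $K$ of a known graph with $N$ vertices, another holds an independent set $I$, and they must decide whether $K\cap I\neq\emptyset$. G\"o\"os, Pitassi and Watson \cite{GPW18} proved that, for an infinite family of graphs, deterministic protocols must exchange $\tilde\Omega(\log^2N)$ bits. The tilde hides factors polylogarithmic in the argument.

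\begin{proposition}
For infinitely many $q$ there is a closure that is decided deterministically with $q$ ordinary calls, but for which every deterministic procedure building a plain base by ordinary calls about $X$ needs $\tilde\Omega(q^2)$ of them.
\end{proposition}
\begin{proof}
Take one of these graphs. Let $W$ consist of the pairs $(u,0)$ and $(u,1)$ for its vertices $u$, written in binary. Call $(u,0)$ \emph{atypical} in $X$ if
\begin{itemize}
\item $X$ contains $(u,0)$ and $(u,1)$;
\item $X$ contains no $(v,0)$ with $v\neq u$ nonadjacent to $u$, and no $(v,1)$ with $v$ adjacent to $u$.
\end{itemize}
Let $\mu(X)$ be $X$ without its atypical elements. There is at most one such element, since two of them would come from vertices that are both adjacent and nonadjacent.

To decide $(X,Y)$, accept if $Y$ is empty. Otherwise find an element of $Y$ by binary search. Reject if $Y$ has another element, or if the one found is not of the form $(u,0)$. In the remaining case, two calls determine whether $(u,0)$ is atypical. So $q=O(\log N)$ calls suffice.

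Now suppose that $b$ calls build a plain base $S$. The players simulate them on $X=(K\times\{0\})\cup(I\times\{1\})$, exchanging two bits per call. In this $X$, the element $(u,0)$ is atypical exactly when $u\in K\cap I$. The first player therefore solves the problem by announcing whether $K\times\{0\}\subseteq S$. Hence $2b+1=\tilde\Omega(\log^2N)$. \qed
\end{proof}

\section{Conclusions and related work}\label{sec:conclusions}

Giordano and Gliozzi \cite{GG18} obtained polynomially many calls by constructing a single base. We have shown that, for explicit closures and error-free black-box procedures, polynomial cost is equivalent to the efficient construction of a single base, understood as a concept. Both are equivalent to two bounded KLM postulates. The designer of a new explicit closure can thus check the postulates and, if they hold with polynomial bounds, use the construction of Definition~\ref{def:construction}.

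The closest earlier results that we know concern particular formalisms. Cayrol, Lagasquie-Schiex and Schiex \cite{CLS98} and Eiter and Lukasiewicz \cite{EL00} determine the complexity of several closures. Cadoli, Donini, Liberatore and Schaerf \cite{CDLS99} ask which belief revision operators yield knowledge bases of polynomial size when auxiliary symbols are allowed. They answer operator by operator, and our notion of base follows their notion of query equivalence. Sauerwald, Meier and Kontinen \cite{SMK25} study the complexity of entailment when a preferential model is part of the input. Our theorems require no preference relation, and they derive the compact representation, together with a way to find it, from the existence of a cheap decision procedure.

Several proof ideas come from other areas. The symmetry argument of Proposition~\ref{prop:time} is that of Clarkson's sampling algorithms \cite{Clarkson95}, as isolated by G\"artner and Welzl \cite{GW01}. Shrinking a set of candidates by sampling with an NP oracle is the method of Cai \cite{Cai07}. Theorem~\ref{th:ordinary} adapts the elimination of certificates in \cite{EH89,Yannakakis91}, and Lemma~\ref{lem:free} ends with a standard fooling set argument. Decision trees with ordinary calls are, up to complementation, the AND-decision trees studied by Knop, Lovett, McGuire and Yuan \cite{KLMY21}, whose monotone hitting sets correspond to our sets $E$. Those works on certificates compute one Boolean value. Here the typicality of all profiles must be determined at once, which is the purpose of Lemmas~\ref{lem:free} and~\ref{lem:heavy}.

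Our lower bounds concern the calls of Definition~\ref{def:call}. Some restriction on calls is needed, since an unrestricted $\alc$ reasoner solves any \textsc{ExpTime} problem in one call. The constructions use Boolean connectives, so they do not give tractability for logics such as $\mathcal{EL}_\bot$. We have also not treated procedures that are allowed to err.

Two further questions remain. The best exponent in Theorem~\ref{th:ordinary} lies between $2$ and $5$. The other question is whether coins can be removed from Theorem~\ref{th:main}. Already for closures that select the minimum of a linear order given by a circuit, this would put the Linear Ordering Principle of Korten and Pitassi \cite{KP24,HV25} in $\mathrm{FP}^{\mathrm{NP}}$, which to our knowledge is open.

\begin{thebibliography}{99}

\bibitem{BFPS15} P.A. Bonatti, M. Faella, I.M. Petrova, L. Sauro. A new semantics for overriding in description logics. \emph{Artif. Intell.} 222, 2015.

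\bibitem{CDLS99} M. Cadoli, F.M. Donini, P. Liberatore, M. Schaerf. The size of a revised knowledge base. \emph{Artif. Intell.} 115, 1999.

\bibitem{Cai07} J.-Y. Cai. $\mathrm{S}_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. \emph{J. Comput. Syst. Sci.} 73, 2007.

\bibitem{CS10} G. Casini, U. Straccia. Rational closure for defeasible description logics. In \emph{Proc. JELIA}, 2010.

\bibitem{CSM19} G. Casini, U. Straccia, T. Meyer. A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. \emph{Inf. Sci.} 501, 2019. arXiv:1802.08201.

\bibitem{CLS98} C. Cayrol, M.-C. Lagasquie-Schiex, T. Schiex. Nonmonotonic reasoning: from complexity to algorithms. \emph{Ann. Math. Artif. Intell.} 22, 1998.

\bibitem{Clarkson95} K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.

\bibitem{EH89} A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. \emph{Inf. Comput.} 82, 1989.

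\bibitem{EL00} T. Eiter, T. Lukasiewicz. Default reasoning from conditional knowledge bases: complexity and tractable cases. \emph{Artif. Intell.} 124, 2000.

\bibitem{Freund93} M. Freund. Injective models and disjunctive relations. \emph{J. Log. Comput.} 3, 1993.

\bibitem{GW01} B. G\"artner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.

\bibitem{GG18} L. Giordano, V. Gliozzi. Reasoning about exceptions in ontologies: from the lexicographic closure to the skeptical closure. arXiv:1807.02879, 2018. Journal version in \emph{Fundam. Inform.} 176, 2020.

\bibitem{GG21} L. Giordano, V. Gliozzi. A reconstruction of multipreference closure. \emph{Artif. Intell.} 290, 2021. arXiv:1905.03855.

\bibitem{GGOP15} L. Giordano, V. Gliozzi, N. Olivetti, G.L. Pozzato. Semantic characterization of rational closure: from propositional logic to description logics. \emph{Artif. Intell.} 226, 2015.

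\bibitem{GPW18} M. G\"o\"os, T. Pitassi, T. Watson. Deterministic communication vs.\ partition number. \emph{SIAM J. Comput.} 47(6):2435--2450, 2018.

\bibitem{HV25} E.A. Hirsch, I. Volkovich. Upper and lower bounds for the linear ordering principle. arXiv:2503.19188, 2025.

\bibitem{KLMY21} A. Knop, S. Lovett, S. McGuire, W. Yuan. Log-rank and lifting for AND-functions. In \emph{Proc. STOC}, 2021.

\bibitem{KP24} O. Korten, T. Pitassi. Strong vs.\ weak range avoidance and the linear ordering principle. In \emph{Proc. FOCS}, 2024.

\bibitem{KLM90} S. Kraus, D. Lehmann, M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artif. Intell.} 44, 1990.

\bibitem{Lehmann95} D. Lehmann. Another perspective on default reasoning. \emph{Ann. Math. Artif. Intell.} 15, 1995.

\bibitem{Lehmann01} D. Lehmann. Nonmonotonic logics and semantics. \emph{J. Log. Comput.} 11, 2001.

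\bibitem{LM92} D. Lehmann, M. Magidor. What does a conditional knowledge base entail? \emph{Artif. Intell.} 55, 1992.

\bibitem{Pearl90} J. Pearl. System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{Proc. TARK}, 1990.

\bibitem{SMK25} K. Sauerwald, A. Meier, J. Kontinen. On the complexity and properties of preferential propositional dependence logic. arXiv:2505.08522, 2025.

\bibitem{VV86} L.G. Valiant, V.V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.} 47, 1986.

\bibitem{Yannakakis91} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. Syst. Sci.} 43, 1991.

\end{thebibliography}
\end{document}
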